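\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tail}{\overline{\Phi}}
\DeclareMathOperator{\tr}{tr}

\title[Optimal complexity in dimension and accuracy]{Multilevel Picard approximations are essentially optimal, jointly in dimension and accuracy, for semilinear parabolic partial differential equations}
\author{Claude}
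\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to subpolynomial factors, how many evaluations of the data are needed to approximate a point value of the solution of a semilinear Kolmogorov PDE in $L^\fp$-sense, $\fp\in[2,\infty)$. The data are Lipschitz continuous, the terminal condition is bounded, and the possibly degenerate diffusion coefficient is bounded in operator norm. In dimension $d$ and for accuracy $\epsilon$ the answer is $d\,\epsilon^{-2}$, and it is $\sqrt d\,\epsilon^{-2}$ for constant diffusion coefficients. Multilevel Picard approximations attain these rates. The lower bounds hold for all adaptive randomized algorithms once $d$ exceeds a power of $\ln(d/\epsilon)$. The lower bound $d\,\epsilon^{-2}$ persists for linear equations whose data have any prescribed number of bounded derivatives.
\end{abstract}
\maketitle

\section{Introduction}

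Parabolic partial differential equations (PDEs) in hundreds of variables arise whenever a model tracks many assets or particles. An approximation method for such PDEs is said to overcome the \emph{curse of dimensionality} if its cost is bounded by a polynomial in the dimension $d$ and the inverse accuracy $\epsilon^{-1}$. For semilinear Kolmogorov PDEs with Lipschitz data such methods are known. We ask which polynomial is the right one, that is, how much of the dependence on $d$ belongs to the problem itself.

The known upper bounds rest on multilevel Picard (MLP) approximations \cite{EHJK,HJKNW}, a nonlinear version of the multilevel Monte Carlo method \cite{Hei,Gil}. For semilinear heat equations with bounded data, \cite{HJKNW} needs $O(\epsilon^{-2-\delta})$ function evaluations, with a constant independent of $d$, and \cite{HJKP} treats $L^\fp$-errors. Nonconstant drift and diffusion coefficients are handled in \cite{HJKN,HNa} by Euler-type schemes. The starting point of the present work is the article of Neufeld and Nguyen \cite{NN}. For Lipschitz coefficients and every $\fp\in[2,\infty)$ it obtains an $L^\fp$-error $\epsilon$ at cost $O(d^\eta\epsilon^{-4-\delta})$, with an unspecified exponent $\eta$. For $C^2$-coefficients, \cite{HNb} improves the rate in $\epsilon$ by tying the step size to the level. Polynomial bounds for heat equations with gradient-dependent nonlinearities were recently proved in \cite{BDFJK}. These results leave open whether the number of evaluations has to grow with $d$ at all.

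The known lower bounds concern other questions. The results in \cite{Bak,CDMR,PR} identify rates in $\epsilon$ for integration problems and for linear parabolic problems in a fixed dimension. The results in \cite{CC,CLW} concern pathwise approximation of stochastic differential equations (SDEs) with restricted access to the Brownian motion, and they do not apply to expectations. Query lower bounds that grow with $d$ are known for generating one sample, either from inexact scores \cite{XP} or from a strongly log-concave law \cite{ZS}. We know of no earlier lower bound for Kolmogorov PDEs with bounded solutions in which a power of $d$ multiplies the Monte Carlo cost $\epsilon^{-2}$.

\medskip\noindent
This article makes the following contributions.
\begin{enumerate}[(A)]
\item Our main result, Theorem~\ref{t:low}, shows that, up to logarithms, every randomized algorithm needs $d\,\epsilon^{-2}$ evaluations for general diffusion coefficients and $\sqrt d\,\epsilon^{-2}$ evaluations for constant ones. The first bound holds at every finite order of smoothness.
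\item Theorem~\ref{t:up} shows that MLP approximations match both bounds in every $L^\fp$, up to a factor $\epsilon^{-\delta}$. Its proof combines known techniques while tracking the dimension.
\end{enumerate}

\subsection{Notations}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices, and tensors. Thus $\|\cdot\|$ is the Frobenius norm on matrices, while $\|\cdot\|_\op$ is the operator norm. For a random vector or matrix $X$ we put $\|X\|_p=(\E[\|X\|^p])^{1/p}$. The derivative in direction $e$ is $\partial_e$, and for $h\in C^l$ we put
\[
[h]_l=\sup\nolimits_x\sup\nolimits_{\|e\|\le1}\|\partial_e^lh(x)\|.
\]
An elementary tensor is a tensor product of vectors. The orthogonal projection onto a subspace $\cM$ is $P_\cM$. We put $t_+=\max\{t,0\}$, and $\tail(t)$ is the probability that a standard normal variable exceeds $t$.

\subsection{A mathematical framework for PDEs and algorithms}

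\begin{setting}\label{s:main}
Let $T\in(0,\infty)$, $c\in[2,\infty)$. For $d\in\N$ let $\mathcal C^1_d$ be the set of all tuples $(\mu,\sigma,f,g)$ of functions $\mu\colon\R^d\to\R^d$, $\sigma\colon\R^d\to\R^{d\times d}$, $f\colon\R\to\R$, $g\colon\R^d\to\R$ which are $c$-Lipschitz with respect to $\|\cdot\|$ and satisfy for all $x\in\R^d$ that
\begin{equation}\label{e:norm}
\max\bigl\{|f(0)|,\ |g(x)|,\ \|\sigma(x)\|_\op,\ d^{-1/2}\|\mu(0)\|\bigr\}\le c .
\end{equation}
Let $\mathcal C^{1/2}_d\subseteq\mathcal C^1_d$ consist of the tuples with constant $\sigma$. To each tuple we associate the unique at most polynomially growing viscosity solution $u$ of
\begin{equation}\label{e:pde}
\partial_tu+\tfrac12\tr(\sigma\sigma^\top\operatorname{Hess}_xu)+\langle\mu,\nabla_xu\rangle+f(u)=0,\qquad u(T,\cdot)=g .
\end{equation}
A \emph{randomized algorithm with $N$ evaluations} draws a random seed. Then, $N$ times, it selects one of $\mu,\sigma,f,g$ and a point, and receives the exact value of that function at that point. Finally it returns a real number. All selections and the output are measurable functions of the seed and of the values received so far.
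\end{setting}

By \cite[Theorem~1.1]{BHJ} the solution $u$ exists, is unique, and satisfies
\begin{equation}\label{e:sfpe}
u(t,x)=\E[g(X^{t,x}_T)]+\int_t^T\E[f(u(s,X_s^{t,x}))]\,ds,
\end{equation}
where $dX^{t,x}_s=\mu(X^{t,x}_s)\,ds+\sigma(X^{t,x}_s)\,dW_s$ and $X^{t,x}_t=x$. One evaluation of $\sigma$ returns the whole matrix, and all other computations are free.

The Lipschitz conditions are those of \cite[Theorem~1.1]{NN}. That theorem allows the size of the data to be an arbitrary power of $d$, so a normalization is needed before an exponent of $d$ can be meaningful. Condition \eqref{e:norm} is modelled on the heat equation with bounded terminal condition. It makes the variance of $g(X_T)$ at most $c^2$, so growth in $d$ cannot come from a large variance.

\subsection{MLP approximations need at most $d^\gamma\epsilon^{-2-\delta}$ evaluations}

\begin{theorem}\label{t:up}
Assume Setting~\ref{s:main} and let $\gamma\in\{\frac12,1\}$, $\delta\in(0,1)$. Then there exists $C\in(0,\infty)$, depending only on $T,c,\delta$, such that the following holds for all $d\in\N$, $\epsilon\in(0,1)$, $\fp\in[2,\infty)$, $t\in[0,T]$, and $x\in\R^d$ with $\|x\|\le c\sqrt d$.
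\begin{enumerate}[(i)]
\item A median $\mathcal A$ of independent copies of the MLP approximation \eqref{e:mlp} satisfies $\|\mathcal A-u(t,x)\|_\fp\le\epsilon$ for all data in $\mathcal C^\gamma_d$ and uses at most
\[
C\,\fp\,d^{\gamma}\epsilon^{-2-\delta}
\]
evaluations.
\item On the subclass where $f=0$, at most $C\,\fp\,d^\gamma\epsilon^{-2}(\ln(2/\epsilon))^2$ evaluations suffice.
\end{enumerate}
\end{theorem}

\subsection{Every algorithm needs almost $d^\gamma\epsilon^{-2}$ evaluations}

\begin{theorem}\label{t:low}
Assume Setting~\ref{s:main}. Let either $\gamma=1$ and $r\in\N$, or $\gamma=\frac12$ and $r=1$. Then there exists $C\in[3,\infty)$, depending only on $T$ and $r$, with the following property. Let $\epsilon\in(0,1/C]$ and $d\in\N$ satisfy $d\ge(\ln(d/\epsilon))^C$. Let $\mathcal A$ be a randomized algorithm with $N$ evaluations such that $\|\mathcal A-u(0,0)\|_2\le\epsilon$ for all $(\mu,\sigma,0,g)\in\mathcal C_d^\gamma$ which satisfy
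\begin{equation}\label{e:smooth}
\mu,\sigma,g\in C^r\qquad\text{and}\qquad\max_{1\le l\le r}\max\{[\mu]_l,[\sigma]_l,[g]_l\}\le1 .
\end{equation}
Then
\[
N\ge\frac{d^\gamma\,\epsilon^{-2}}{(\ln(d/\epsilon))^{C}} .
\]
\end{theorem}

We record three consequences. First, $\|\cdot\|_2\le\|\cdot\|_\fp$, so for every fixed $\fp\in[2,\infty)$ the least number of evaluations which gives $L^\fp$-error $\epsilon$ on $\mathcal C_d^\gamma$ is
\[
(d^\gamma\epsilon^{-2})^{1+o(1)}
\]
as $d/\epsilon\to\infty$ in the range of Theorem~\ref{t:low}. The dimension-free behaviour of the heat equation is therefore lost as soon as general Lipschitz drifts and degenerate noise are allowed.

Second, the two costs multiply. One might hope to learn the coefficients once, at a cost polynomial in $d$, and to draw cheap samples afterwards. Taking $d=\lceil\epsilon^{-\kappa}\rceil$ with small $\kappa>0$ shows that no bound $O(d^{\alpha}\epsilon^{-\beta}+d^{\alpha'}\epsilon^{-2})$ with $\beta<2$ and $\alpha'<\gamma$ is possible, however large $\alpha$ is.

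Third, smoothness does not help when $\gamma=1$. On linear equations satisfying \eqref{e:smooth}, no method based on function values, whatever its weak or strong order, improves on the multilevel Euler--Maruyama method by more than logarithmic factors in this range.

\subsection{Sketch of the proofs}
The Euler--Maruyama scheme reaches a strong error of order one after $d$ steps. For constant $\sigma$, a randomized Euler scheme in the spirit of \cite{KW} does so after $\sqrt d$ steps. To prove Theorem~\ref{t:up} we start the multilevel hierarchy at this resolution and refine the step size with the level, as in \cite{Gil,HNb}. The classical median trick then turns the $L^2$-estimate into an $L^\fp$-estimate.

For Theorem~\ref{t:low} we use Bakhvalov's method \cite{Bak}: we choose the data at random and hide independent signs in $g$. The task is to make each sign cost about $d^\gamma$ evaluations. The state variable is $x=(s,y,z)$, where $s$ is a clock and $y$ a Brownian motion. The coefficients are built from random matrices $A_i$, and one evaluation reveals at most one product $A_iV$ for each $i$. The diffusion itself, in contrast, computes a trace of $A_i$. It does so through the It\^o correction if $\gamma=1$, and through fast time averaging if $\gamma=\frac12$. As a result the $z$-component ends near a hidden vector $\zeta(y)$, which we call the \emph{key}. We multiply $g$ by a cutoff, the \emph{lock}, which vanishes unless $z$ is close to $\zeta(y)$.

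Traces are known to be hard to estimate from matrix-vector products \cite{WWZ,MMMW}, and conditioning a Gaussian matrix on adaptive products is a standard device (see, e.g., \cite{SAR}). This explains why one key is expensive. The difficulty is to prove that the cost cannot be shared among the signs. One cannot simply assign independent coefficients to disjoint regions: by Gaussian concentration, regions which carry the mass cannot all be far apart, so the Lipschitz constants would be too large. Instead we let the key vary smoothly through a tensor power $\psi(y)^{\otimes q}$ of a unit vector $\psi(y)$. (Tensor polynomials also hide Gaussian information in the different construction of \cite{ZS}.) A trace inequality, Lemma~\ref{l:locks}, shows that $N$ evaluations open the lock in only about $N/d^\gamma$ small clusters. The signs sit on caps with hidden random directions, a device familiar from lower bounds in optimization \cite{NY}. Lemma~\ref{l:signs} shows that queries in so few clusters miss a fixed proportion of these caps.

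Section~\ref{sec:up} proves Theorem~\ref{t:up}. Section~\ref{sec:data} constructs the random data, and Section~\ref{sec:low} proves Theorem~\ref{t:low}.

\subsection{Future works}
Our hard instances have degenerate diffusion coefficients, and we do not determine the joint complexity under uniform ellipticity. We also do not treat algorithms which receive the full derivative of $\sigma$ at unit cost. Finally, Theorem~\ref{t:low} concerns point values and oracle access. It gives no lower bound on the size of the neural networks studied in \cite{NN}.

\section{MLP approximations}\label{sec:up}

In this section $C$ denotes constants which depend only on $T$ and $c$.

\begin{setting}\label{s:mlp}
Assume Setting~\ref{s:main}. Let $\gamma\in\{\frac12,1\}$, $d\in\N$, $(\mu,\sigma,f,g)\in\mathcal C^\gamma_d$, $M\in\N\setminus\{1\}$, and put $D=\lceil d^\gamma\rceil$, $K_\ell=DM^\ell$, $\rho(x)=1+\|x\|/\sqrt d$, $\Theta=\bigcup_{n\in\N}\Z^n$. For $\theta\in\Theta$ let $W^\theta$ be a $d$-dimensional Brownian motion and let $\mathfrak t^\theta,\mathfrak r^\theta_0,\mathfrak r_1^\theta,\dots$ be uniform on $[0,1]$, all these objects being independent. Let $X^{\theta,t,x}$ solve the SDE driven by $W^\theta$.

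For $0\le t\le s\le T$ and $K\in\N$ put $h=(s-t)/K$, $t_k=t+kh$, and $Y^{\theta,K,t,x}_s=y_K$, where $y_0=x$ and
\begin{equation}\label{e:scheme}
y_{k+1}=y_k+h\,\mu\bigl(y_k+\sigma(y_k)(W^\theta_{\hat t_k}-W^\theta_{t_k})\bigr)+\sigma(y_k)(W^\theta_{t_{k+1}}-W^\theta_{t_k}).
\end{equation}
Here $\hat t_k=t_k$ if $\gamma=1$, and $\hat t_k=t_k+h\mathfrak r_k^\theta$ if $\gamma=\frac12$. For a function $w$ on $[0,T]\times\R^d$ put, with $\mathfrak T=t+(T-t)\mathfrak t^\theta$,
\[
\cF^\theta_\ell(w)(t,x)=g\bigl(Y_T^{\theta,K_\ell,t,x}\bigr)+(T-t)f\bigl(w(\mathfrak T,Y_{\mathfrak T}^{\theta,K_\ell,t,x})\bigr).
\]
Let $U_0^\theta=0$ and, for $n\in\N$,
\begin{equation}\label{e:mlp}
U^\theta_n=\sum_{\ell=0}^{n-1}\frac1{M^{n-\ell}}\sum_{i=1}^{M^{n-\ell}}\Bigl[\cF_\ell^{(\theta,\ell,i)}\bigl(U_\ell^{(\theta,\ell,i)}\bigr)-\cF_{\ell-1}^{(\theta,\ell,i)}\bigl(U_{\ell-1}^{(\theta,-\ell,i)}\bigr)\Bigr],
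\end{equation}
where the subtracted term is omitted for $\ell=0$.
\end{setting}

\subsection{Error bounds for the time discretizations}

\begin{lemma}\label{l:euler}
Assume Setting~\ref{s:mlp}. Then $|u|\le C$, and $u(t,\cdot)$ is $C$-Lipschitz for every $t$. Moreover, for all $K\ge D$, $t\le s$, and $x\in\R^d$,
\begin{equation}\label{e:strong}
\|Y_s^{\theta,K,t,x}-X_s^{\theta,t,x}\|_2\le C\rho(x)\sqrt{D/K},\qquad\|\rho(Y_s^{\theta,K,t,x})\|_2\le C\rho(x).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:euler}]
Put $R=\sqrt d\,\rho(x)$ and $X=X^{\theta,t,x}$. Since $\|\sigma\|\le c\sqrt d$, It\^o's isometry and Gronwall's lemma give
\begin{equation}\label{e:mom}
\|X_v\|_2+\|\mu(X_v)\|_2\le CR,\qquad\|X_v-X_{v'}\|_2\le CR|v-v'|^{1/2},
\end{equation}
as well as $\|X_v^{\theta,t,x}-X_v^{\theta,t,x'}\|_2\le C\|x-x'\|$. The Picard iterates $u_j$ of \eqref{e:sfpe}, started at $0$, converge pointwise to $u$. If $\lambda_j(t)$ is the sum of the supremum norm and the Lipschitz constant of $u_j(t,\cdot)$, then $\lambda_{j+1}(t)\le C+C\int_t^T\lambda_j(v)\,dv$. Hence $\lambda_j(t)\le Ce^{C(T-t)}$, which proves the claims about $u$.

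Let $e_k=\|y_k-X_{t_k}\|_2$. If $\gamma=1$, It\^o's isometry and \eqref{e:mom} give $e_j^2\le Ch\sum_{k<j}(e_k^2+R^2h)$. Hence $e_K\le CR/\sqrt K$.

If $\gamma=\frac12$, put $\Delta_k=\int_{t_k}^{t_{k+1}}\mu(X_v)\,dv-h\mu(X_{\hat t_k})$. Given $W^\theta$ these vectors are independent and centred, and $\|\Delta_k\|_2\le CRh^{3/2}$ by \eqref{e:mom}. Hence $\|\sum_{k<j}\Delta_k\|_2\le CRh$. As $\sigma$ is constant, we also have
\[
\|X_{\hat t_k}-X_{t_k}-\sigma(W^\theta_{\hat t_k}-W^\theta_{t_k})\|_2\le CRh .
\]
Therefore $e_j\le CRh+ch\sum_{k<j}(e_k+CRh)$, and so $e_K\le CR/K\le C\rho(x)\sqrt{D/K}$.

This proves the first bound in \eqref{e:strong}. The second follows from the first and \eqref{e:mom}.
\end{proof}

\subsection{Error bounds and complexity analysis for MLP approximations}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Assume Setting~\ref{s:mlp} and put
\[
a_n(t)=M^n\sup_{s\in[t,T],\,x\in\R^d}\frac{\|U_n^0(s,x)-u(s,x)\|_2^2}{\rho(x)^2}.
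\]
The field $U_n^\theta$ uses only random inputs whose index strictly extends $\theta$, and its law does not depend on $\theta$. Hence the summands in \eqref{e:mlp} are independent, and each field in \eqref{e:mlp} is independent of the operator applied to it.

Fix $(t,x)$ and let $\cF^\theta_\infty=g(X_T^{\theta,t,x})+(T-t)f(u(\mathfrak T,X_{\mathfrak T}^{\theta,t,x}))$. By \eqref{e:sfpe} its mean is $u(t,x)$. If $U$ is a copy of $U^0_\ell$ independent of the inputs with index $\theta$, then Lemma~\ref{l:euler} gives
\begin{equation}\label{e:level}
\|\cF_\ell^\theta(U)(t,x)-\cF_\infty^\theta\|_2^2\le C\rho(x)^2M^{-\ell}\Bigl(1+\int_t^Ta_\ell(s)\,ds\Bigr).
\end{equation}
The expectation of \eqref{e:mlp} telescopes, so the squared bias of $U^0_n(t,x)$ is bounded by \eqref{e:level} with $\ell=n-1$. The summands with $\ell=0$ are bounded by $C$. For $\ell\ge1$ we add and subtract $\cF_\infty^{(\theta,\ell,i)}$ and apply \eqref{e:level} twice. Adding the variances, we obtain a constant $\Gamma=CM$ with
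\[
a_0\le\Gamma,\qquad a_n(t)\le\Gamma\sum_{\ell=0}^{n-1}\Bigl(1+\int_t^Ta_\ell(s)\,ds\Bigr).
\]
If $a_\ell(s)\le2^\ell\Gamma e^{\Gamma(T-s)}$ for all $s$, then $1+\int_t^Ta_\ell\le2^\ell e^{\Gamma(T-t)}$. Induction therefore gives $a_n(t)\le2^n\Gamma e^{\Gamma(T-t)}$, so
\begin{equation}\label{e:L2}
\|U^0_n(t,x)-u(t,x)\|_2^2\le\Gamma e^{\Gamma T}\rho(x)^2(2/M)^n .
\end{equation}

Let $N_n$ be the number of evaluations used for $U_n^0(t,x)$, with $N_{-1}=N_0=0$. Each summand needs at most four paths \eqref{e:scheme}, so
\[
N_n\le\sum_{\ell=0}^{n-1}M^{n-\ell}(12K_\ell+N_\ell+N_{\ell-1}).
\]
Induction gives $N_n\le6D(3^n-1)M^n$. Fix $M\ge3$ with $2\ln(3M)\le(2+\delta)\ln(M/2)$. Since $\rho(x)\le1+c$, the least $n$ for which the right-hand side of \eqref{e:L2} is at most $(\epsilon/3)^2$ satisfies $N_n\le C_\delta d^\gamma\epsilon^{-2-\delta}$, where $C_\delta$ depends only on $T,c,\delta$.

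If $f=0$, no recursion is needed and the integral in \eqref{e:level} is absent. With $M=2$ we get $a_n\le Cn$ and $N_n\le12Dn2^n$. Then $Cd^\gamma\epsilon^{-2}(\ln(2/\epsilon))^2$ evaluations give $L^2$-error $\epsilon/3$.

In both cases let $\mathcal A$ be the median of $2J-1$ independent copies, where $J=\lceil\fp\rceil$. If $|\mathcal A-u(t,x)|>\lambda\epsilon/3$, then at least $J$ copies have an error this large. By Chebyshev's inequality this has probability at most $(2/\lambda)^{2J}$. Hence
\[
\E\bigl[|3(\mathcal A-u(t,x))/\epsilon|^\fp\bigr]\le2^\fp+\int_2^\infty\fp\lambda^{\fp-1}(2/\lambda)^{2J}\,d\lambda\le2^{\fp+1}\le3^\fp .
\]
Both items of Theorem~\ref{t:up} follow.
\end{proof}

\section{Random PDE data}\label{sec:data}

\subsection{Construction of the coefficients}
From now on $T,\gamma,r$ are as in Theorem~\ref{t:low}, and $C$ denotes constants which depend only on $T$ and $r$. The construction uses three further constants. We first choose $C_1$ and $C_2$ large and then $C_0$ large, all depending only on $T$ and $r$. The constants $C$ in this section do not depend on them. The parameter $m$ below is always sufficiently large, and $o(1)$ refers to $m\to\infty$, uniformly in $d$.

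\begin{setting}\label{s:data}
Let $d,m\in\N$ and $L=\ln(dm)$, and assume $d\ge L^{C_0}$. Put
\begin{gather*}
q=\lceil L^4\rceil,\qquad k=\lfloor dL^{-9}\rfloor,\qquad n=d-k-1,\qquad B=m\lceil\ln m\rceil,\\
\eta=d^{(\gamma-1)/2},\qquad a=\eta L^{-C_1},\qquad\varsigma=(a\sqrt n)^{-1},
\end{gather*}
and define $\tau$ by $\tail(\tau)=1/(2B)$. Write points of $\R^d$ as $x=(s,y,z)\in\R\times\R^k\times\R^n$.

\emph{Features.} Let $\cE=\R^{2k}$ and $\cH=\cE^{\otimes q}$. Define the unit vectors
\begin{gather*}
\Psi(y)=k^{-1/2}(\cos y_1,\sin y_1,\dots,\cos y_k,\sin y_k),\\
\psi(y)=\Psi(\tau y)\in\cE,\quad\varphi(y)=\psi(y)^{\otimes q}\in\cH,\quad V(y)=\varphi(y)\otimes\Psi(y/\eta)\in\cH\otimes\cE .
\end{gather*}

\emph{Random objects.} For $1\le i\le n$ let $G_i$ and $H_i$ be standard Gaussian vectors in the Euclidean spaces of symmetric operators on $\cH\otimes\cE$ and on $\cH$, respectively. For $1\le b\le B$ let $\xi_b$ be a standard Gaussian vector in $\cE$ and let $\omega_b$ be uniform on $\{-1,1\}$. All these objects are independent. Put
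\begin{gather*}
A_i=G_i+\varsigma H_i\otimes I,\qquad\bA(v,w)=(\langle v,A_iw\rangle)_{i=1}^n,\\
F=\bA(V,V),\qquad\widetilde F=\bA(\Delta V,V),\qquad\zeta=n^{-1/2}(\langle\varphi,H_i\varphi\rangle)_{i=1}^n ,
\end{gather*}
where $\Delta$ is the Laplacian in $y$. Thus $F,\widetilde F,\zeta$ map $\R^k$ to $\R^n$. Let $F'$ be the Jacobian matrix of $F$.

\emph{Drift and diffusion.} Fix a smooth probability density $\chi_0$ with compact support in $(0,1)$ and put $\chi(t)=L^6\chi_0(L^6(T-t))$. With $\chi$ and $\chi'$ evaluated at $s/\sqrt d$, define for $\gamma=\frac12$
\[
\mu(x)=\bigl(\sqrt d,\,0,\,a\chi F(y)\bigr),\qquad\sigma(x)(s',y',z')=(0,y',0),
\]
and for $\gamma=1$
\begin{gather*}
\mu(x)=\bigl(\sqrt d,\,0,\,-a\chi'F(y)-a\chi\widetilde F(y)\bigr),\\
\sigma(x)(s',y',z')=\bigl(0,\,y',\,-a\chi F'(y)y'\bigr).
\end{gather*}

\emph{Terminal condition.} Fix $\vartheta\in C^\infty(\R,[0,1])$ which equals $1$ on $[0.95,1.05]$ and vanishes outside $(0.9,1.1)$. With $P=\lceil\tau^2\rceil+r$ put
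\[
\ell(x)=\vartheta(\|z\|^2)\,\vartheta(\langle z,\zeta(y)\rangle),\qquad t_b(y)=\tau\bigl(\langle\xi_b,\psi(y)\rangle-\tau\bigr),
\]
\begin{equation}\label{e:g}
\kappa_b=\frac{(t_b)_+^P}{1+\sum_{b'=1}^B(t_{b'})_+^P},\qquad g(x)=\tau^{-C_2}\,\ell(x)\sum_{b=1}^B\omega_b\kappa_b(y).
\end{equation}
\end{setting}

The function $\zeta$ is the key and $\ell$ is the lock. The usual Gaussian tail bounds and the choice of $C_0$ give
\begin{equation}\label{e:par}
\begin{gathered}
\ln B\le\tau^2\le2\ln B\le4\ln m\le4L,\qquad k\ge L^{12},\\
1\le\tfrac12d^\gamma L^{-2C_1}\le\varsigma^{-2}\le n .
\end{gathered}
\end{equation}

\subsection{Regularity of the coefficients}
Let $\cG_0$ be the event that
\[
\sum_{i=1}^n\langle v,G_iw\rangle^2\le1.1\,n\qquad\text{and}\qquad\sum_{i=1}^n\langle v',H_iw'\rangle^2\le1.1\,n
\]
for all elementary tensors $v,w\in\cE^{\otimes(q+1)}$ and $v',w'\in\cE^{\otimes q}$ of norm one. Let $\cG=\cG_0\cap\{\max_b\|\xi_b\|^2\le4k\}$. Neither event involves the signs $\omega_b$.

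\begin{lemma}\label{l:good}
Assume Setting~\ref{s:data}. Then $\P(\cG_0)=1-o(1)$ and $\P(\max_b\|\xi_b\|^2\le3k)=1-o(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:good}]
For $\alpha,\beta\in[-1,1]$ we have $1-\alpha\beta\le(1-\alpha)+(1-\beta)$. By induction, unit vectors $v_l,v_l'$ satisfy
\begin{equation}\label{e:tensor}
\Bigl\|\bigotimes\nolimits_lv_l-\bigotimes\nolimits_lv_l'\Bigr\|^2\le\sum\nolimits_l\|v_l-v_l'\|^2 .
\end{equation}
Consider the Gaussian process $\sum_ie_i\langle v,G_iw\rangle$, indexed by a unit vector $e\in\R^n$ and the $2q+2$ unit factors of $v$ and $w$. By \eqref{e:tensor}, its increments are dominated in $L^2$ by those of a sum of independent standard Gaussian linear forms, one for each of these $2q+3$ vectors. The Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Ver} bounds its expected supremum by
\[
\sqrt n+(2q+2)\sqrt{2k}=(1+o(1))\sqrt n .
\]
The supremum is a $1$-Lipschitz function of $(G_i)_i$. By Gaussian concentration it exceeds its mean by $\lambda$ with probability at most $e^{-\lambda^2/2}$. The same argument applies to $(H_i)_i$, and the first claim follows. Gaussian concentration also gives $\P(\|\xi_b\|^2>3k)\le e^{-k/20}$, and $Be^{-k/20}=o(1)$ by \eqref{e:par}.
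\end{proof}

\begin{lemma}\label{l:adm}
Assume Setting~\ref{s:data}. On $\cG$ the tuple $(\mu,\sigma,0,g)$ belongs to $\mathcal C_d^\gamma$ and satisfies \eqref{e:smooth}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:adm}]
Let $1\le l\le r$ and $e\in\R^k$ with $\|e\|\le1$. Direct computation gives
\begin{equation}\label{e:Psi}
\|\partial_e^l\Psi\|\le k^{-1/2},\qquad\|\partial_e^l\partial_j\Psi\|\le k^{-1/2}|e_j|,\qquad\Delta\Psi=-\Psi .
\end{equation}
Since $\varsigma\le1$, on $\cG$ we have $\|\bA(v,w)\|\le3\sqrt d\,\|v\|\|w\|$ for elementary tensors $v,w$. We apply this bound to each of the at most $L^C$ terms produced by the Leibniz rule, and we use $d/k\le L^{C}$ and $\tau\le L$. Recalling that $\eta=1$ or $r=1$, we obtain
\[
\|F\|\le3\sqrt d,\qquad[F]_l\le L^C/\eta .
\]

Now let $\gamma=1$. In each term of $\partial_e^l\partial_jF$, either some $\partial_e$ falls on the factor carrying $\partial_j$, or two different factors are differentiated. Hence
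\[
\|\partial_e^l\partial_jF\|\le L^C\sqrt d\,(k^{-1/2}|e_j|+k^{-1}).
\]
Summing the squares over $j$ gives $[F']_l\le L^C$. Moreover $\|F'\|_\op\le[F]_1\le L^C$, and so $\|F'\|\le L^C\sqrt d$.

Next, by \eqref{e:Psi},
\[
\Delta V=-(q\tau^2+1)V+\sum_{\alpha\ne\beta}\sum_{j=1}^kV_{\alpha\beta j},
\]
where $V_{\alpha\beta j}$ arises from $V$ by applying $\partial_j$ to the factors with numbers $\alpha$ and $\beta$. The same reasoning gives
\[
\|\bA(V_{\alpha\beta j},V)\|\le L^C\sqrt d\,k^{-1},\qquad\|\partial_e^l\bA(V_{\alpha\beta j},V)\|\le L^C\sqrt d\,(k^{-1}|e_j|+k^{-3/2}).
\]
Since $\sum_j|e_j|\le\sqrt k$, we obtain $\|\widetilde F\|\le L^C\sqrt d$ and $[\widetilde F]_l\le L^C$.

The functions $s\mapsto\chi(s/\sqrt d)$ and $s\mapsto\chi'(s/\sqrt d)$ are bounded by $L^C$, and their derivatives of orders $1,\dots,r$ are bounded by $L^Cd^{-1/2}$. For both values of $\gamma$ it follows that
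\[
[\mu]_l+[\sigma]_l\le L^{C-C_1}\le1,\qquad\|\sigma\|_\op\le1+L^{C-C_1}\le2 .
\]
Also $\|\mu(0)\|=\sqrt d$, because $\chi$ vanishes near $0$.

It remains to treat $g$. On $\cG$ we have $\|\zeta\|^2\le1.1$ and $[\zeta]_l\le L^Ck^{-1/2}\le1$, by the choice of $C_0$. As $\ell$ vanishes for $\|z\|^2\ge1.1$, this gives $[\ell]_l\le C$. By \eqref{e:Psi} we have $[t_b]_l\le2\tau^{l+1}$. Put
\[
\Sigma=1+\sum\nolimits_b(t_b)_+^P,\qquad\Sigma_\omega=\sum\nolimits_b\omega_b(t_b)_+^P .
\]
Both functions are $C^r$ because $P>r$. H\"older's inequality and $\ln B\le P$ give for $1\le i\le r$ that
\[
\sum\nolimits_b(t_b)_+^{P-i}\le B^{i/P}\Sigma^{1-i/P}\le\exp(r)\,\Sigma .
\]
By the chain rule, $|\partial_e^l\Sigma|+|\partial_e^l\Sigma_\omega|\le\tau^C\Sigma$. Since $|\Sigma_\omega|\le\Sigma$, the quotient rule gives $[\Sigma_\omega/\Sigma]_l\le\tau^C$. Hence $g=\tau^{-C_2}\ell\,\Sigma_\omega/\Sigma$ satisfies $|g|\le1$ and $[g]_l\le\tau^{C-C_2}\le1$.
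\end{proof}

\subsection{The diffusion opens the lock}
For every realization of the data, $\mu$ and $\sigma$ are globally Lipschitz. Let $X$ solve the SDE with $X_0=0$, driven by a Brownian motion independent of the data. Then $X_t=(\sqrt d\,t,W_t,Z_t)$, where $W$ is a $k$-dimensional Brownian motion.

\begin{lemma}\label{l:opens}
Assume Setting~\ref{s:data}. Then $\P(\ell(X_T)=1)=1-o(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:opens}]
Let $\tr_\cE$ be the partial trace, that is, the adjoint of $H\mapsto H\otimes I$. Put $\bar S=\int_0^T\chi(t)(\varphi\varphi^\top)(W_t)\,dt$. We claim that there is a symmetric operator $S$, depending only on $W$, with
\begin{equation}\label{e:S}
Z_T=a(\langle A_i,S\rangle)_{i=1}^n,\qquad\E[\|S\|^2]\le L^Cd^{-\gamma},\qquad\|\tr_\cE S-\bar S\|=o(1).
\end{equation}

For $\gamma=\frac12$ take $S=\int_0^T\chi(t)(VV^\top)(W_t)\,dt$. The first claim holds by definition, and $\tr_\cE S=\bar S$. The inner product $\langle\Psi(W_t/\eta),\Psi(W_{t'}/\eta)\rangle$ is an average of $k$ independent cosines with mean $e^{-|t-t'|/(2\eta^2)}$. Its modulus dominates that of $\langle V(W_t),V(W_{t'})\rangle$. Hence
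\[
\E[\|S\|^2]\le\iint\chi(t)\chi(t')\bigl(e^{-|t-t'|/\eta^2}+k^{-1}\bigr)\,dt\,dt'\le2\eta^2\sup\chi+k^{-1}\le L^Cd^{-1/2}.
\]

For $\gamma=1$ we use $\frac12\Delta F=\widetilde F+\sum_j\bA(\partial_jV,\partial_jV)$. It\^o's formula gives
\[
d\bigl(Z_t+a\chi(t)F(W_t)\bigr)=a\chi(t)\sum_{j=1}^k\bA(\partial_jV,\partial_jV)(W_t)\,dt .
\]
As $\chi(0)=\chi(T)=0$, the first claim holds with $S=\int_0^T\chi(t)\sum_j(\partial_jV\,\partial_jV^\top)(W_t)\,dt$. The vectors $\partial_j\Psi$ are orthogonal to each other and to $\Psi$, and they have squared norm $1/k$. So the vectors $\partial_jV$ are orthogonal with squared norm $(q\tau^2+1)/k$, and
\[
\|S\|\le(q\tau^2+1)k^{-1/2}\le L^Cd^{-1/2}.
\]
For the same reason
\[
\tr_\cE\sum\nolimits_j\partial_jV\,\partial_jV^\top=\varphi\varphi^\top+\sum\nolimits_j\partial_j\varphi\,\partial_j\varphi^\top ,
\]
and the last sum has norm $q\tau^2k^{-1/2}=o(1)$. This proves \eqref{e:S}.

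By \eqref{e:tensor} and \eqref{e:Psi}, for $t$ in the support of $\chi$,
\[
\E\bigl[\|(\varphi\varphi^\top)(W_t)-(\varphi\varphi^\top)(W_T)\|^2\bigr]\le2q\tau^2(T-t)\le2q\tau^2L^{-6}=o(1).
\]
Since $a\varsigma=n^{-1/2}$, conditioning on $W$ now gives
\begin{align*}
\E[\|Z_T-\zeta(W_T)\|^2]&=a^2n\,\E[\|S\|^2]+\E\bigl[\|\tr_\cE S-(\varphi\varphi^\top)(W_T)\|^2\bigr]\\
&\le L^{C-2C_1}+o(1)=o(1).
\end{align*}
Finally, $\sqrt n\,\zeta(W_T)$ is a standard Gaussian vector in $\R^n$. Hence $\|Z_T\|^2$ and $\langle Z_T,\zeta(W_T)\rangle$ both tend to $1$ in probability, which proves the lemma.
\end{proof}

\section{Lower bounds for PDE approximations}\label{sec:low}

\begin{setting}\label{s:alg}
Assume Setting~\ref{s:data}. Fix a deterministic algorithm which queries $N$ points $x_j=(s_j,y_j,z_j)$, where
\begin{equation}\label{e:budget}
30\varsigma^2N<m ,
\end{equation}
and which receives all three values $\mu(x_j),\sigma(x_j),g(x_j)$. A query is \emph{open} if $\ell(x_j)>0$. It \emph{discovers} $b$ if it is open and $t_b(y_j)>0$.

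For $1\le b\le B$ let $g_b$ arise from \eqref{e:g} by deleting the index $b$ from both sums. The \emph{$b$-run} is the run of the algorithm on $(\mu,\sigma,0,g_b)$. Going through its open queries in order, we call $\psi(y_j)$ a \emph{centre} if $|\langle\psi(y_j),\psi'\rangle|^q\le1/m$ for all earlier centres $\psi'$.
\end{setting}

In this section $y_j\in\R^k$ denotes the $y$-component of the $j$-th query. The $b$-run does not depend on $\xi_b$ or $\omega_b$. By \eqref{e:par} and \eqref{e:budget} we have $N\le dm=e^L$. Since $m^{-1/q}\ge1-L^{-3}$, every open query of the $b$-run satisfies
\begin{equation}\label{e:cluster}
\min\nolimits_\pm\|\psi(y_j)\pm\psi'\|^2\le2L^{-3}\qquad\text{for some centre }\psi'.
\end{equation}

\subsection{An algorithm opens few locks}
The next lemma is the core of the proof. It shows that the cost of learning the keys at separated points adds up.

\begin{lemma}\label{l:locks}
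Assume Setting~\ref{s:alg}. With probability $1-o(1)$, uniformly in $b$ and in the algorithm, the $b$-run has fewer than $m$ centres.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:locks}]
We condition on all $\xi_{b'}$ and $\omega_{b'}$, and regard $\mathbf Z=(G_i,H_i)_{i=1}^n$ as one standard Gaussian vector. The answer to the $j$-th query is a function of $x_j$ and of the linear measurements
\begin{equation}\label{e:meas}
A_iV(y_j)\quad(1\le i\le n)\qquad\text{and}\qquad\langle z_j,\zeta(y_j)\rangle .
\end{equation}
Indeed, $F$, $\widetilde F$, and the columns $2\bA(\partial_lV,V)$ of $F'$ involve $A_i$ only through $A_iV$.

Let $\mathcal T_j$ be the sigma-algebra generated by the measurements \eqref{e:meas} of the first $j$ queries. Let $\cM_j$ be the span of the vectors which represent these linear functionals of $\mathbf Z$. Both $x_j$ and $\cM_j$ are $\mathcal T_{j-1}$-measurable. Projections of a standard Gaussian vector onto orthogonal subspaces are independent. Hence, by induction on $j$, the vector $\mathbf Z-P_{\cM_j}\mathbf Z$ is, given $\mathcal T_j$, a standard Gaussian vector in $\cM_j^\perp$.

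Let $\mathbf e_i(y)$ be the vector with entry $(\varphi\varphi^\top)(y)$ in the slot of $H_i$ and zeros elsewhere. For fixed $y$ these vectors are orthonormal, and $\sqrt n\,\zeta_i(y)=\langle\mathbf Z,\mathbf e_i(y)\rangle$. We measure what is known about the key at $y$ by
\[
\mathcal J_j(y)=\sum_{i=1}^n\|P_{\cM_j}\mathbf e_i(y)\|^2 .
\]
This quantity is nondecreasing in $j$.

\emph{Step 1: opening a lock requires knowledge.} Given $\mathcal T_{j-1}$, the vector $\mathbf y=\sqrt n\,(\zeta(y_j)-z_j)$ is Gaussian, with a covariance matrix $\Gamma$ which satisfies $0\preceq\Gamma\preceq I$ and $\tr\Gamma=n-\mathcal J_{j-1}(y_j)$. Whatever its mean,
\[
\E\bigl[e^{-\|\mathbf y\|^2/2}\,\big|\,\mathcal T_{j-1}\bigr]\le\det(I+\Gamma)^{-1/2}\le2^{-\tr\Gamma/2}.
\]
If $\cG_0$ occurs and the $j$-th query is open, then $\|\mathbf y\|^2\le(1.1+1.1-1.8)n=0.4\,n$. By Markov's inequality,
\[
\P\bigl(\cG_0,\ x_j\text{ is open},\ \mathcal J_{j-1}(y_j)\le n/5\bigr)\le e^{0.2n}2^{-0.4n}\le e^{-n/20}.
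\]
We have $Ne^{-n/20}=o(1)$. Together with Lemma~\ref{l:good} this shows that, with probability $1-o(1)$,
\begin{equation}\label{e:know}
\mathcal J_N(y_j)>n/5\qquad\text{for every open query }x_j .
\end{equation}

\emph{Step 2: the total knowledge is limited.} This step is deterministic. Write $\cM_N=\cM'\oplus\cM''$, where $\cM'$ is spanned by the measurements of the first kind in \eqref{e:meas} and $\cM''$ is its orthogonal complement in $\cM_N$. Then $\dim\cM''\le N$. Let $\Pi$ be the orthogonal projection onto the span of $V(y_1),\dots,V(y_N)$, and put $\Pi^\perp=I-\Pi$.

The space $\cM'$ is an orthogonal sum over $i$. Its $i$-th summand consists of vectors with entries $(S,\varsigma\tr_\cE S)$ in the slots of $(G_i,H_i)$, where $S$ is symmetric and $\Pi^\perp S\Pi^\perp=0$. Such a vector has norm at least $\|S\|$. Let $Q(y)$ be the orthogonal projection $(\varphi\varphi^\top)(y)\otimes I$. The inner product of such a vector with $\mathbf e_i(y)$ is
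\[
\varsigma\langle S,Q(y)\rangle=\varsigma\langle S,Q(y)\Pi+\Pi Q(y)\Pi^\perp\rangle\le\sqrt2\,\varsigma\|S\|\,\|Q(y)\Pi\| .
\]
Therefore
\begin{equation}\label{e:one}
\|P_{\cM'}\mathbf e_i(y)\|^2\le2\varsigma^2\tr(Q(y)\Pi).
\end{equation}

Suppose that there are $m$ centres $\psi(y^1),\dots,\psi(y^m)$. The unit vectors $\varphi(y^\alpha)$ have mutual inner products of modulus at most $1/m$, so their Gram matrix has operator norm at most $2$. The same holds for the family $(\mathbf e_i(y^\alpha))_{i,\alpha}$. Consequently
\[
\sum\nolimits_\alpha Q(y^\alpha)\preceq2I,\qquad\sum\nolimits_{i,\alpha}\mathbf e_i(y^\alpha)\mathbf e_i(y^\alpha)^\top\preceq2I .
\]
With \eqref{e:one}, the bound $n\varsigma^2\ge1$, and \eqref{e:budget} we obtain
\[
\sum_{\alpha=1}^m\mathcal J_N(y^\alpha)\le4n\varsigma^2\tr\Pi+2\dim\cM''\le6n\varsigma^2N<\frac{mn}5 .
\]
This is incompatible with \eqref{e:know}, and the lemma follows.
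\end{proof}

\subsection{Many signs remain undiscovered}
Let $\mathcal D$ be the set of indices discovered in the run on the true data $(\mu,\sigma,0,g)$. Let $p_b\ge0$ be the conditional expectation of $\ell(X_T)\kappa_b(W_T)$ given the data. It does not depend on the signs, and \eqref{e:sfpe} gives
\begin{equation}\label{e:value}
u(0,0)=\tau^{-C_2}\sum_{b=1}^B\omega_bp_b .
\end{equation}

\begin{lemma}\label{l:signs}
Assume Setting~\ref{s:alg}. Then $\E[\mathbf 1_\cG\mathbf 1_{\{b\notin\mathcal D\}}\,p_b]\ge1/(36B)$ for every $b$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:signs}]
Put $\psi_*=\psi(W_T)$, $\beta=\langle\xi_b,\psi_*\rangle$, and $\xi^\perp=\xi_b-\beta\psi_*$. Let $\mathcal S$ be the sigma-algebra generated by $W$ and all random objects of Setting~\ref{s:data} except $\xi_b$ and $\omega_b$. The process $X$ and the $b$-run are $\mathcal S$-measurable. The variable $\beta$ is standard normal and independent of $(\mathcal S,\xi^\perp)$. Given $\mathcal S$, the vector $\xi^\perp$ is centred Gaussian with covariance at most $I$.

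Let $\mathcal I=\{\tau+1/\tau\le\beta\le2\tau\}$. For fixed $\lambda\in\R$ we have
\begin{equation}\label{e:mills}
\tail(\tau+\lambda/\tau)=(e^{-\lambda}+o(1))\tail(\tau),
\end{equation}
and $\tail(2\tau)=o(1)\tail(\tau)$. Hence $\P(\mathcal I)\ge1/(6B)$. Let $\mathcal K$ be the event that the following five conditions hold:
\begin{enumerate}[(a)]
\item $\cG_0$ occurs, $\|\xi^\perp\|^2\le3k$, and $\|\xi_{b'}\|^2\le3k$ for all $b'\ne b$;
\item $\ell(X_T)=1$;
\item $t_{b'}(W_T)\le0$ for all $b'\ne b$;
\item $|\langle\psi_*,\psi(y_j)\rangle|\le1/(2\tau^2)$ for every query of the $b$-run;
\item $\langle\xi^\perp,\psi(y_j)\rangle\le\tau-1/\tau$ for every open query of the $b$-run.
\end{enumerate}
The event $\mathcal K$ is determined by $(\mathcal S,\xi^\perp)$, so it is independent of $\mathcal I$. Conditions (a) and (b) fail with probability $o(1)$ by Lemmas~\ref{l:good} and~\ref{l:opens}. Condition (c) fails with probability at most $B\tail(\tau)=\frac12$.

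For (d), note that the $b$-run is independent of $W$. For a fixed unit vector $\psi'$, the inner product $\langle\psi_*,\psi'\rangle$ is a sum of $k$ independent terms, whose moduli are bounded by numbers with square sum $1/k$. Its mean has modulus at most $\|\E[\psi_*]\|=e^{-\tau^2T/2}\le1/(4\tau^2)$. By Hoeffding's inequality and \eqref{e:par}, condition (d) fails with probability at most
\[
2N\exp\bigl(-k/(32\tau^4)\bigr)=o(1).
\]

For (e), we may assume by Lemma~\ref{l:locks} that there are fewer than $m$ centres. If (e) fails, then either $|\langle\xi^\perp,\psi'\rangle|>\tau-2/\tau$ for some centre $\psi'$, or $\xi^\perp$ has inner product larger than $1/\tau$ with one of the at most $N$ short vectors in \eqref{e:cluster}. Given $\mathcal S$, this has probability at most
\[
2m\,\tail(\tau-2/\tau)+N\exp\bigl(-L^3/(4\tau^2)\bigr)\le Cm/B+e^{L-L^2/16}=o(1),
\]
by \eqref{e:mills} and \eqref{e:par}. Altogether $\P(\mathcal K)\ge\frac13$.

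Suppose now that $\mathcal I\cap\mathcal K$ occurs. Then $\|\xi_b\|^2\le3k+4\tau^2\le4k$, so $\cG$ occurs. Moreover $t_b(W_T)\ge1$, so (b) and (c) give $\ell(X_T)\kappa_b(W_T)\ge\frac12$. By (d) and (e), every open query of the $b$-run satisfies
\[
\langle\xi_b,\psi(y_j)\rangle\le\frac{2\tau}{2\tau^2}+\tau-\frac1\tau=\tau .
\]
Hence $g$ and $g_b$ agree at all queries of the $b$-run. The true run therefore coincides with the $b$-run, and $b\notin\mathcal D$. We conclude that
\[
\E[\mathbf 1_\cG\mathbf 1_{\{b\notin\mathcal D\}}\,p_b]=\E[\mathbf 1_\cG\mathbf 1_{\{b\notin\mathcal D\}}\,\ell(X_T)\kappa_b(W_T)]\ge\tfrac12\P(\mathcal I)\P(\mathcal K)\ge\frac1{36B}.\qedhere
\]
\end{proof}

\subsection{Complexity analysis for arbitrary algorithms}

\begin{proof}[Proof of Theorem~\ref{t:low}]
First assume Setting~\ref{s:alg}, and let $\mathcal A_0$ be the output of the deterministic algorithm. Fix all data except the signs. Changing signs $\omega_b$ with $b\notin\mathcal D$ changes no answer, so it changes neither $\mathcal A_0$ nor $\mathcal D$. Thus $\{-1,1\}^B$ splits into subcubes on each of which $\mathcal A_0$ and $\mathcal D$ are constant and exactly the signs outside $\mathcal D$ are free. Averaging over these subcubes and using \eqref{e:value}, Jensen's inequality, and Lemma~\ref{l:signs}, we obtain
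\[
\E\bigl[\mathbf 1_\cG|\mathcal A_0-u(0,0)|^2\bigr]\ge\tau^{-2C_2}\sum_{b=1}^B\E\bigl[\mathbf 1_\cG\mathbf 1_{\{b\notin\mathcal D\}}\,p_b^2\bigr]\ge\frac{\tau^{-2C_2}}{36^2B}.
\]
By \eqref{e:par} there are $C_3$ and $m_0$, depending only on $T$ and $r$, such that for all $m\ge m_0$ and $d\ge(\ln(dm))^{C_0}$,
\begin{equation}\label{e:final}
\E\bigl[\mathbf 1_\cG|\mathcal A_0-u(0,0)|^2\bigr]\ge\frac1{m(\ln m)^{C_3}} .
\end{equation}

Now let $\epsilon,d,N,\mathcal A$ be as in the theorem, and put
\[
m=\Bigl\lfloor\tfrac12\epsilon^{-2}\bigl(2\ln(1/\epsilon)\bigr)^{-C_3}\Bigr\rfloor .
\]
If the constant $C$ of the theorem is large enough, then $m\ge m_0$, $L\le(\ln(d/\epsilon))^2$, and $d\ge L^{C_0}$. Moreover, the right-hand side of \eqref{e:final} is at least $2\epsilon^2$.

Suppose that \eqref{e:budget} holds. For each value of its seed, $\mathcal A$ is a deterministic algorithm. Its evaluations of $f=0$ carry no information, so it can be simulated by an algorithm as in Setting~\ref{s:alg}. Integrating \eqref{e:final} over the seed gives
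\[
\E\bigl[\mathbf 1_\cG|\mathcal A-u(0,0)|^2\bigr]\ge2\epsilon^2 .
\]
On the other hand, by Lemma~\ref{l:adm} the hypothesis on $\mathcal A$ applies to every realization of the data in $\cG$. By Fubini's theorem the same expectation is at most $\epsilon^2$. Hence \eqref{e:budget} fails, and \eqref{e:par} yields
\[
N\ge\frac m{30\varsigma^2}\ge\frac{m\,d^\gamma}{60\,L^{2C_1}}\ge\frac{d^\gamma\epsilon^{-2}}{(\ln(d/\epsilon))^C}
\]
for $C$ large enough. This is the assertion of Theorem~\ref{t:low}.
\end{proof}

\end{document}
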